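# On the Exclusion of Quantum States without Using an Ancilla

Claude

*Autonomous unpublished manuscript*

## Abstract

State exclusion is the task of naming a state in which a quantum system was *not* prepared. It is usually studied with general measurements, which may need an ancilla. Whether projective measurements are equally powerful for $n$ pure states in dimension at least $n$ is a question going back to Caves, Fuchs and Schack. Molina answered it for three states and left the general case open. We prove that the answer is yes for every $n$, using support rotations from the identifiability theory of sparse independent component analysis. The result extends to mixed states, to nonzero error, and to every decision task whose answers can be arranged with a single loop. The dimension bound is sharp, and excluding two states changes it from $n$ to exactly $\binom n2$. We also give a spectral formula for the optimal exclusion error of any pure-state ensemble, and hence a necessary and sufficient condition for perfect exclusion.

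## 1 Introduction

A quantum system is prepared in one of $n$ known states, and an observer must rule out one of them. This task, called state exclusion or antidistinguishability, arises in the compatibility of state assignments [6], in the Pusey–Barrett–Rudolph theorem [22], and in communication complexity [21]. A general measurement is implemented by attaching an ancilla and measuring the enlarged system projectively. For the opposite task of *identifying* one of several linearly independent states, the ancilla is known to be useless [10, 17]. Caves, Fuchs and Schack [6] raised the corresponding question for the exclusion of three pure states. Molina [19] settled that case and stated the case of $n$ pure states in dimension $d\ge n$ as open. We know of no solution for any $n\ge4$.

The obstacle is that projective measurements do not form a convex set. For identification, the optimality conditions of a semidefinite program force the optimal measurement to be projective. Exclusion is also a semidefinite program [1]. When exclusion is perfect, however, zero is an optimal dual solution, and it says nothing about the measurement. Earlier work has therefore used explicit calculation for three states [6, 19], the geometry of qubits [6, 13], or symmetry [7, 16].

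Our approach comes from Ng, Zheng, Dong and Zhang [20], who study independent component analysis (ICA) with Gaussian sources. A covariance matrix $\Sigma=AA^\top$ determines $A$ only up to rotation. They control this freedom by tracking how Givens rotations change the support of $A$, following Ghassami et al. [11]. Their theorem concerns supports that can be permuted to triangular form. To show what happens otherwise, they derive a polynomial inequality for one cyclic $3\times3$ support. That inequality turns out to be the three-state exclusion inequality of [6], because a measurement is a factorization of the Gram matrix with prescribed zeros.

We carry support rotations around a cycle to remove all surplus columns from such a factorization. This proves that projective measurements suffice for exclusion, with or without error (Theorem 2 and Corollary 1). We show that the dimension bound cannot be lowered (Proposition 2), and that excluding more states can require quadratically many dimensions (Theorem 3). Finally, we determine the optimal error for arbitrary pure states (Theorem 4). As a by-product, this describes the covariance set of the zero-diagonal support for every $n$ (Corollary 3).

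## 2 Problem Setting

Let $\rho_1,\dots,\rho_n$ be density matrices on $\mathbb C^d$, where $n\ge2$. A *measurement* with a finite answer set $O$ is a family $E=(E_o)_{o\in O}$ of positive semidefinite matrices with $\sum_oE_o=I$. It is *projective* if every $E_o$ is an orthogonal projector on $\mathbb C^d$, possibly zero.

**Definition 1 (Task).** A task assigns to each state $i$ a nonempty set $C_i\subseteq O$ of acceptable answers. We write $F_o=\{i:o\in C_i\}$. The success probability of $E$ on state $i$ is
$$s_i(E)=\sum_{o\in C_i}\operatorname{tr}(\rho_iE_o).$$
The measurement solves the task *perfectly* if $s_i(E)=1$ for all $i$.

*Identification* has $O=[n]$ and $C_i=\{i\}$. *Exclusion* has $O=[n]$ and $C_i=[n]\setminus\{i\}$. In *$m$-exclusion*, the answers are the $m$-subsets of $[n]$, and those not containing $i$ are acceptable for $i$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $A^*$ for the conjugate transpose, and $\mathbf 1_F$ for the indicator vector of $F$. A contraction is a matrix of operator norm at most one. For pure states $\rho_i=\psi_i\psi_i^*$, we set $\Psi=[\psi_1|\cdots|\psi_n]$ and call $\Sigma=\Psi^*\Psi$ the Gram matrix.

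## 3 Exclusion without an Ancilla

Section 3.1 translates measurements into support constraints, and Section 3.2 gives the main result. Section 3.3 treats the exclusion of several states, and Section 3.4 credits related techniques. The proofs are in the appendices.

### 3.1 Support Constraints Arising from Measurements

**Definition 2 (Admissible Factor).** A vector $a\in\mathbb C^n$ has *type* $o$ if $\operatorname{supp}(a)\subseteq F_o$. An *admissible factor* of $\Sigma$ is a matrix $A$ with $AA^*=\Sigma$ in which every column has some type.

**Proposition 1 (Equivalent Formulations).** Consider a task and pure states in $\mathbb C^d$ with Gram matrix $\Sigma$.

(a) Some measurement solves the task perfectly if and only if $\Sigma$ has an admissible factor.

(b) Some projective measurement solves it perfectly if and only if $\Sigma$ has an admissible factor with $d$ columns.

For exclusion, part (a) is due to Johnston, Russo and Sikora [16]. In the language of ICA, an ancilla allows an overcomplete mixing matrix.

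**Example 1.** For the exclusion of three states, a factor with one column of each type has zero diagonal. Up to a column permutation, this is the cyclic support in Example 1 of [20]. If $\Sigma$ has unit diagonal and squared off-diagonal entries $a,b,c$, the inequality derived there simplifies to
$$(1-a-b-c)^2\ge4abc.$$
This is the nonlinear inequality in the criterion of [6]; see also [2].

### 3.2 Main Result from Support Rotations

Our first assumption concerns the task.

**Assumption 1 (Single Loop).** There is a simple graph on $O$, with at most one cycle in each connected component, in which every $C_i$ induces a connected subgraph.

Identification satisfies it with the empty graph. Exclusion satisfies it with an $n$-cycle, since deleting a vertex leaves a path (for $n=2$, take the empty graph). So does every task whose acceptable sets are arcs of a circle, such as reporting a discretized phase within a given tolerance.

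Our second assumption concerns the states.

**Assumption 2 (Dimension).** $d\ge\sum_i\operatorname{rank}\rho_i$.

For pure states this says $d\ge n$. Linear independence is not required. The next proposition shows that no smaller dimension $d\geq 2$ will do.

**Proposition 2 (Necessary Condition).** For all $2\le d<n$, there are $n$ distinct pure states in $\mathbb C^d$ for which some measurement achieves perfect exclusion but no projective measurement does.

The core of the argument is a statement about matrices. We give each answer a set of *pivot* rows, with $n$ pivots in total. If a type has more columns than pivots, a rotation produces a column that vanishes on those pivots. This column can be passed along the graph until it meets a pivot at which it is nonzero. The move increases the total weight on pivots, so a factor of maximal weight has no surplus column.

**Theorem 1 (Square Factors).** Under Assumption 1, every $n\times n$ matrix with an admissible factor has one with $n$ columns. For exclusion, this factor can be chosen with zero diagonal. Both statements hold over $\mathbb R$ and over $\mathbb C$.

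To handle errors, we delete the unacceptable entries from a factor, apply Theorem 1 to what remains, and align the result with the original states.

**Theorem 2 (Projective Measurements Suffice).** Suppose that Assumptions 1 and 2 hold. For every measurement $E$ on $\mathbb C^d$, there is a projective measurement $\Pi$ on $\mathbb C^d$ with
$$s_i(\Pi)\ge s_i(E)\qquad\text{for all }i\in[n].$$

The inequality holds for all states at once. It therefore covers the average error under any prior, the worst-case error, and separate error limits for each state.

**Corollary 1 (Exclusion).** Let $\psi_1,\dots,\psi_n\in\mathbb C^d$ be pure states with $d\ge n$. Perfect exclusion is possible if and only if there are orthonormal vectors $u_1,\dots,u_n\in\mathbb C^d$ with $u_i\perp\psi_i$ for all $i$. In all cases, and for every prior, a projective measurement attains the minimum error.

This answers the question of [6, 19].

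### 3.3 Excluding Several States

Theorem 2 fails without an assumption on the task. Let $d(n,m)$ be the least $d\ge n$ with the following property: whenever $n$ pure states in $\mathbb C^d$ admit perfect $m$-exclusion, they admit it by a projective measurement.

**Theorem 3 (Dimension for $m$-Exclusion).** We have $d(n,1)=d(n,n-1)=n$. For $2\le m\le n-2$,
$$\binom n2\le d(n,m)\le n^2,$$
and the lower bound is witnessed by linearly independent states. For $n\ge4$,
$$d(n,2)=d(n,n-2)=\binom n2.$$

Thus exclusion and identification are the only tasks in this family that never need an ancilla when $d=n$.

### 3.4 Related Results and Techniques

For identification, Theorem 2 recovers the existence of an optimal projective measurement proved by Kennedy [17] and Eldar [10]. For exclusion with $n=d=3$, it recovers Molina's theorem [19]. The least number of columns in an admissible factor for $m$-exclusion is the factor-width-$(n-m)$ rank studied in [15].

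Our rotation is a block form of the *reduction* used in [11, 20]. Drton and Yu [9] use a similar step to obtain factors with one column per face of a simplicial complex. When the graph in Assumption 1 is a forest, Theorem 1 amounts to sparse Cholesky elimination. When it is a cycle, Theorem 1 is closely related to the matrix Fejér–Riesz theorem. Our choice of a factor with maximal pivot weight follows the extremal description of outer spectral factors [8, 18].

## 4 Constructing Optimal Measurements

### 4.1 Characterization of the Optimal Error

For a positive semidefinite matrix $\rho$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define
$$\varphi(\rho)=\sqrt{\lambda_1}-\sum_{j\ge2}\sqrt{\lambda_j}.$$

**Theorem 4 (Spectral Formula).** Let $\psi_1,\dots,\psi_n$ be pure states in any dimension, with priors $p_i>0$. Then
$$\min_E\sum_ip_i\,\psi_i^*E_i\psi_i=\min_q\Big(\max\Big\{0,\ \varphi\Big(\sum_iq_ip_i\,\psi_i\psi_i^*\Big)\Big\}\Big)^2,\tag{1}$$
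where $E$ ranges over measurements and $q$ over probability vectors.

**Corollary 2 (Criterion for Perfect Exclusion).** A finite set of pure states admits perfect exclusion if and only if some mixture of them has eigenvalues satisfying
$$\sqrt{\lambda_1}\le\sqrt{\lambda_2}+\sqrt{\lambda_3}+\cdots.$$

The sufficiency of this inequality goes back to [14, 16]. Its necessity was known for qubits [6, 13], circulant sets [16] and group-generated ensembles [7], and [7] also finds the optimal error in the symmetric setting. Theorem 4 needs no symmetry.

### 4.2 Construction Methods

Suppose that $d=n$ and the states are linearly independent.

**Decomposition-based method.** If exclusion is perfect, solve the semidefinite program
$$\max\ \sum_{i=1}^n\psi_{i+1}^*E_i\psi_{i+1}\quad\text{subject to}\quad E_i\succeq0,\quad\sum_iE_i=I,\quad E_i\psi_i=0,\tag{2}$$
with indices taken modulo $n$.

**Spectral method.** If the minimum error is positive, take a minimizer $q$ in (1). Let $S$ be the Hermitian square root of $\sum_iq_ip_i\psi_i\psi_i^*$ with eigenvalues $\sqrt{\lambda_1},-\sqrt{\lambda_2},\dots,-\sqrt{\lambda_n}$, and set
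$$u_i=\sqrt{q_ip_i}\,S^{-1}\psi_i.\tag{3}$$
Up to sign, this is Belavkin's weighted square-root measurement [3] composed with a reflection.

**Proposition 3.** In the first case, Problem (2) has a unique solution, and it consists of $n$ rank-one projectors. In the second case, the vectors (3) form an orthonormal basis that attains the minimum error.

### 4.3 Connection with Sparse ICA

Ng et al. [20] define the covariance set of a square support as the set of matrices $AA^\top$, where $A$ is nonsingular and vanishes outside that support. Our results describe this set for the zero-diagonal support.

**Corollary 3.** For a real positive definite $\Sigma$, the following are equivalent.

(a) $\Sigma=AA^\top$ for a real square $A$ with zero diagonal.

(b) $\Sigma=AA^\top$ for a real $A$, of any width, with a zero in every column.

(c) $\varphi(D\Sigma D)\le0$ for some nonzero nonnegative diagonal matrix $D$.

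In particular, the covariance set of the zero-diagonal support is convex.

## 5 Conclusion

Support rotations show that an ancilla never helps to exclude one of $n$ pure states in dimension at least $n$. The same holds for mixed states and for all single-loop tasks, at every error level, once the dimension reaches the total rank of the states. We have also found the exact dimension needed to exclude two states and a formula for the optimal pure-state error. Two questions remain. We have not shown that Assumption 1 is necessary for general tasks, and for $3\le m\le n-3$ we determine $d(n,m)$ only within a factor of about two.

---

# Appendices

## A Support Rotations with Pivots

**Definition 3 (Pivot System).** Sets $P_o\subseteq[n]$, $o\in O$, form a pivot system if the following holds. For every nonempty set $S$ contained in some $F_o$, there is an answer $o'$ with $S\subseteq F_{o'}$ and $S\cap P_{o'}\ne\emptyset$.

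For exclusion, $P_o=\{o+1\}$ is a pivot system. Indeed, for every nonempty proper subset $S$ of $\mathbb Z/n$, there is an $o\notin S$ with $o+1\in S$.

**Lemma 1 (Rank Reduction).** Let $(P_o)$ be a pivot system, and suppose that $\Sigma$ has an admissible factor. Over either $\mathbb R$ or $\mathbb C$, consider
$$\max\ \sum_o\sum_{i\in P_o}(Y_o)_{ii}\quad\text{subject to}\quad Y_o\succeq0,\quad\operatorname{supp}(Y_o)\subseteq F_o\times F_o,\quad\sum_oY_o=\Sigma.\tag{4}$$
A solution exists, and every solution has $\operatorname{rank}Y_o\le|P_o|$ for all $o$. If $\Sigma$ is nonsingular and $\sum_o|P_o|=n$, the solution is unique.

*Proof.* Grouping the columns of an admissible factor by type gives a feasible point. The feasible set is compact because $0\preceq Y_o\preceq\Sigma$, so a solution exists.

Suppose that a solution has $r=\operatorname{rank}Y_o>|P_o|$. Write $Y_o=A_oA_o^*$, where $A_o$ has $r$ independent columns, each supported in $F_o$. Since $r>|P_o|$, there is a unit vector $c\in\mathbb C^r$ (real in the real case) such that $v=A_oc$ vanishes on $P_o$. Independence gives $v\ne0$. Rotate the columns of $A_o$ by a unitary matrix whose last column is $c$. Then $v$ becomes a column, so $Y_o-vv^*\succeq0$.

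Apply Definition 3 to $S=\operatorname{supp}(v)$ to obtain $o'$. We have $o'\ne o$ because $S\cap P_o=\emptyset$. Replace $Y_o$ by $Y_o-vv^*$ and $Y_{o'}$ by $Y_{o'}+vv^*$. The new point is feasible, and the objective increases by $\sum_{i\in P_{o'}}|v_i|^2>0$. This is a contradiction.

For uniqueness, let $Y$ and $Y'$ be solutions. Their average is also a solution, so the range $R_o$ of $Y_o+Y_o'$ has dimension at most $|P_o|$. These ranges span the whole space because $\Sigma$ is nonsingular, and their dimensions sum to at most $n$. Their sum is therefore direct. If $Q_o$ projects onto $R_o$ along the other ranges, then $Y_o=Q_o\Sigma Q_o^*=Y_o'$. ∎

## B Proofs of Useful Lemmas

**Lemma 2 (Pivots from a Single Loop).** Under Assumption 1, there is a pivot system with $\sum_o|P_o|=n$.

*Proof.* Define $\sigma:O\to O$ on each component of the graph as follows.

- In a tree, choose a root. Let $\sigma$ fix the root and move every other vertex one step toward it.
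- In a component with a cycle, orient the cycle. Let $\sigma$ move its vertices one step forward and all other vertices one step toward it.

Every edge equals $\{o,\sigma(o)\}$ for exactly one $o$.

Fix $i$, and call $o\in C_i$ an *exit* if $\sigma(o)\notin C_i\setminus\{o\}$. The number of edges induced by $C_i$ is $|C_i|$ minus the number of exits. Since $C_i$ is connected, it has at most one exit. If it has one, call it $\pi(i)$. If it has none, it induces $|C_i|$ edges and thus contains the cycle; let $\pi(i)$ be any vertex of that cycle.

In both cases, the edges $\{o,\sigma(o)\}$ with $o\in C_i\setminus\{\pi(i)\}$ form a spanning tree of $C_i$, and no edge is used in both directions. Hence, from any $o\in C_i$, the sequence $o,\sigma(o),\sigma^2(o),\dots$ reaches $\pi(i)$ without first leaving $C_i$.

Set $P_o=\pi^{-1}(o)$, so that $\sum_o|P_o|=n$. Given a nonempty $S\subseteq F_o$, follow $\sigma$ from $o$ and stop at the first vertex $o'\in\pi(S)$. Then $o'\in C_i$ for every $i\in S$. Thus $S\subseteq F_{o'}$ and $S\cap P_{o'}\neq\emptyset$. ∎

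**Lemma 3 (From Contractions to Unitaries).** Let $x_i,y_i\in\mathbb C^d$ for $i\in[n]$, where $n\le d$, and let $X$ be a $d\times d$ contraction. There is a unitary $U$ with
$$\operatorname{Re}(x_i^*Uy_i)\ge\operatorname{Re}(x_i^*Xy_i)\qquad\text{for all }i.$$

*Proof.* By adding vectors, we may assume $n=d$. Bases are dense and the unitary group is compact, so we may also assume that both families are bases.

Fix $\eta>0$ and set $g_i(Y)=\operatorname{Re}(x_i^*(Y-X)y_i)+\eta$. Let $Y_0$ maximize $\prod_ig_i(Y)$ over the contractions with all $g_i(Y)\ge0$. The value at $X$ is $\eta^d$, so every $g_i(Y_0)$ is positive.

Differentiate $\sum_i\log g_i$ at $Y_0$ along the segment toward an arbitrary contraction. This shows that $Y_0$ maximizes $\operatorname{Re}\operatorname{tr}(YR)$ over all contractions $Y$, where
$$R=\sum_i\frac{y_ix_i^*}{g_i(Y_0)}.$$
The matrix $R$ is invertible. Write $R=VH$ with $V$ unitary and $H\succ0$. Comparison with $Y=V^*$ gives $\operatorname{Re}\operatorname{tr}(Y_0VH)\ge\operatorname{tr}H$. In an orthonormal eigenbasis of $H$, every diagonal entry of the contraction $Y_0V$ must therefore equal one. Hence $Y_0V=I$, and $Y_0$ is unitary.

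We have found a unitary that satisfies each required inequality up to $\eta$. Let $\eta\to0$ and pass to a convergent subsequence. ∎

**Lemma 4.** Let $Z$ be an invertible Hermitian matrix with exactly one positive eigenvalue. Then $Z\preceq vv^*$ if and only if $v^*Z^{-1}v\ge1$.

*Proof.* Let $n_+$ count positive eigenvalues. The two Schur complements of $\begin{pmatrix}Z&v\\v^*&1\end{pmatrix}$ give
$$1+n_+(Z-vv^*)=n_+(Z)+n_+(1-v^*Z^{-1}v).$$
Since $n_+(Z)=1$, the claim follows. ∎

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

Apply Lemma 1 to the pivot system of Lemma 2. Factor each $Y_o$ with $|P_o|$ columns, allowing zero columns, and concatenate the factors. For exclusion, use $P_o=\{o+1\}$. There is then one column of each type $o$, and it vanishes in row $o$. ∎

### C.2 Proof of Theorem 2

**Reduction to vectors.** Write each $\rho_i$ as a sum of $\operatorname{rank}\rho_i$ terms $\psi\psi^*$, and give each term the acceptable set $C_i$. Assumption 1 still holds, and $s_i$ is additive over the terms. It therefore suffices to treat $\rho_i=\psi_i\psi_i^*$ with $n\le d$, where the vectors need not be normalized.

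**Deleting the errors.** Write $E_o=W_oW_o^*$, and let $W$ be the concatenation of the $W_o$, so that $WW^*=I$. Put $A=\Psi^*W$. For every $i$ and every $o\notin C_i$, set row $i$ of block $o$ to zero, and call the result $A'$. Every column of $A'$ has a type, and
$$s_i(E)=(A'A'^*)_{ii}=(AA'^*)_{ii}.\tag{5}$$

**Removing the surplus columns.** By Theorem 1 and padding with zeros, $A'A'^*$ has an admissible factor $B$ with $d$ columns. Fix a type $t(j)$ for each column $j$ of $B$, and let $y_i\in\mathbb C^d$ be column $i$ of $B^*$. Then $\|y_i\|^2=s_i(E)$, and $(y_i)_j=0$ unless $t(j)\in C_i$.

**Aligning with the states.** The columns of $B^*$ and of $A'^*$ have the same Gram matrix. Hence $A'^*=TB^*$ for a partial isometry $T$. The $d\times d$ matrix $X=WT$ is a contraction, and (5) gives $\psi_i^*Xy_i=s_i(E)$. By Lemma 3, there is a unitary $U=[u_1|\cdots|u_d]$ with $\operatorname{Re}(\psi_i^*Uy_i)\ge s_i(E)$ for all $i$.

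Define the projective measurement $\Pi_o=\sum_{j:t(j)=o}u_ju_j^*$. By Cauchy–Schwarz,
$$s_i(E)\le\Big|\sum_{j:\,t(j)\in C_i}(\psi_i^*u_j)(y_i)_j\Big|\le\sqrt{s_i(\Pi)}\sqrt{s_i(E)}.$$
Thus $s_i(\Pi)\ge s_i(E)$. ∎

## D Proofs of Other Results

### D.1 Proof of Proposition 1 and Corollary 1

Given a measurement, define $W$ and $A=\Psi^*W$ as in Appendix C.2. Then $AA^*=\Sigma$, and $\psi_i^*E_o\psi_i$ is the squared norm of row $i$ in block $o$. The measurement is perfect exactly when, for each $o$, all columns of block $o$ have type $o$. If the measurement is projective, choose the columns of $W_o$ to be an orthonormal basis of the range of $E_o$. Then $A$ has $d$ columns.

Conversely, let $A$ be an admissible factor, padded to have $M\ge d$ columns. The columns of $\Psi$ and of $A^*$ have the same Gram matrix, so some isometry $J:\mathbb C^d\to\mathbb C^M$ satisfies $J\Psi=A^*$. With $W=J^*$, we have $WW^*=I$ and $\Psi^*W=A$. Grouping the columns of $W$ by type gives a perfect measurement. If $M=d$, then $W$ is unitary and the measurement is projective. This proves Proposition 1.

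For Corollary 1, apply this construction to the zero-diagonal factor from Theorem 1, padded to $d$ columns. The first $n$ columns of $W$ are the required $u_i$. Conversely, suppose that such vectors $u_i$ are given. If $d=n$, they define a perfect measurement. If $d>n$, the statement of Corollary 1 is to be read, as usual, with the $u_i$ forming the measurement on the states, that is, with every $\psi_j$ in their span. Our construction has this property because the last $d-n$ columns of $A=\Psi^*W$ vanish. The converse needs it: under this condition, adding the projector onto $\{u_1,\dots,u_n\}^\perp$ to $u_1u_1^*$ gives a perfect measurement. The claim about minimum error follows from Theorem 2. ∎

### D.2 Proof of Proposition 2

Choose $z_1,\dots,z_n$ on the unit circle such that $z_1,\dots,z_{d+1}$ are the $(d+1)$-th roots of unity and the powers $z_j^d$ are all distinct. This is possible because $z_j^d=z_j^{-1}$ for $j\le d+1$. Put
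$$w_j=(1,z_j,\dots,z_j^{d-1})^\top,\qquad Z=\operatorname{diag}(1-d,1,\dots,1),\qquad\psi_j=\frac{Zw_j}{\|Zw_j\|}.$$
The states are distinct, $w_j\perp\psi_j$, and $\sum_{j\le d+1}w_jw_j^*=(d+1)I$. Perfect exclusion is therefore possible.

If $x=(x_0,\dots,x_{d-1})$ is orthogonal to $\psi_j$, then $(d-1)x_0=\sum_{l\ge1}\bar z_j^{\,l}x_l$. Cauchy–Schwarz gives $x^*Zx\ge0$, with equality only for multiples of $w_j$.

For any perfect measurement, the range of $E_j$ is orthogonal to $\psi_j$, and $\sum_j\operatorname{tr}(ZE_j)=\operatorname{tr}Z=0$. Hence each $E_j$ is a multiple of $w_jw_j^*$. A projective measurement would thus require $d\ge2$ mutually orthogonal vectors among the $w_j$. However, for $j\ne l$,
$$w_j^*w_l=\frac{(z_l/z_j)^d-1}{(z_l/z_j)-1}\ne0.\qquad∎$$

### D.3 Proof of Theorem 3

The cases $m=1$ and $m=n-1$ follow from Theorem 2. Let $2\le m\le n-2$ and put $k=n-m$. A factor is admissible exactly when each column has at most $k$ nonzero entries. By Proposition 1, it suffices to bound the number of columns needed.

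**Lower bound.** We use the matrix $M=kI-\mathbf 1\mathbf 1^\top$, familiar from [5]. If $a$ has at most $k$ nonzero entries, Cauchy–Schwarz gives $a^*Ma\ge0$. Equality holds exactly when $a$ is a multiple of some $\mathbf 1_F$ with $|F|=k$. Consider
$$\Sigma=\sum_{|F|=k}t_F\,\mathbf 1_F\mathbf 1_F^\top,\qquad t_F>0.$$
This matrix is positive definite and has an admissible factor. Since $\operatorname{tr}(M\Sigma)=0$, every column of every admissible factor is a multiple of some $\mathbf 1_F$.

The matrices $\mathbf 1_F\mathbf 1_F^\top$ span a space $L$ of dimension at least $\binom n2$. This is a special case of [12], and we include the argument. Suppose that numbers $c_{ab}=c_{ba}$, for $a\ne b$, sum to zero over the pairs in every $k$-set. Comparing $K\cup\{a\}$ with $K\cup\{b\}$ gives
$$\sum_{l\in K}(c_{al}-c_{bl})=0$$
for every $(k-1)$-subset $K$ of $[n]\setminus\{a,b\}$. As $1\le k-1\le n-3$, this forces $c_{al}=c_{bl}$. Hence $c$ is constant, and so it is zero.

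The matrices $\Sigma$ above fill an open subset of $L$, which cannot be covered by finitely many proper subspaces. Some $\Sigma$ therefore needs at least $\binom n2$ columns. Rescaling it to unit diagonal does not change the supports of its factors, and gives the Gram matrix of linearly independent pure states.

**General upper bound.** The Hermitian $n\times n$ matrices form a real space of dimension $n^2$. Carathéodory's theorem for cones reduces any admissible factor to at most $n^2$ columns.

**The case $m=n-2$.** The sets $F_o$ are the pairs. Give $\{a,a+1\}$ the pivot $a$, with indices modulo $n$, and give every other pair either one of its elements. Every singleton is then the pivot of a pair containing it, so this is a pivot system. Lemma 1 gives $\binom n2$ columns.

**The case $m=2$.** Give the answer $\{a,b\}$, where $a<b$, the single pivot
$$p(a,b)=\begin{cases}b+1&\text{if }b<n,\\a-1&\text{if }b=n\text{ and }a>1,\\2&\text{if }(a,b)=(1,n).\end{cases}$$
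Passing to complements in Definition 3, we must show that every $T\subsetneq[n]$ with $|T|\ge2$ contains a pair whose pivot lies outside $T$.

Suppose that $T$ contains the pivots of all its pairs. Its two largest elements force $n\in T$. The pair $\{\min T,n\}$ then forces $1\in T$, and $\{1,n\}$ forces $2\in T$. The pairs $\{1,2\},\{1,3\},\dots$ now force $T=[n]$, a contradiction. Lemma 1 again gives $\binom n2$ columns. ∎

### D.4 Proof of Theorem 4 and Corollary 2

Put $v_i=\sqrt{p_i}\,\psi_i$, and let $P$ be the left side of (1). A measurement can be compressed to the span of the $v_i$, and a measurement on that span can be extended. Thus both sides of (1) depend only on the Gram matrix, and we may take $v_i\in\mathbb C^n$. Both sides are continuous in these vectors, so we may assume that they form a basis.

For $x\in\mathbb R^n_{\ge0}$, write $\rho_x=\sum_ix_i^2v_iv_i^*$, and let
$$f=\min_{x\ge0,\ \|x\|=1}\varphi(\rho_x).$$
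With $q_i=x_i^2$, it suffices to prove that $f>0$ implies $P=f^2$, and that $P>0$ implies $f>0$.

**If $f>0$, then $P=f^2$.** Let $x$ be a minimizer and put $V_x=[x_1v_1|\cdots|x_nv_n]$. In terms of the operator and trace norms,
$$\varphi(\rho_x)=2\|V_x\|_{\rm op}-\|V_x\|_{\rm tr}.$$

We first show that every $x_i$ is positive. Suppose that $x_i=0$, and replace it by a small $t>0$. The operator norm increases by $O(t^2)$. Let $\delta>0$ be the distance from $v_i$ to the span of the other vectors. With respect to that span and its orthogonal complement, the new matrix is block triangular, with last diagonal block of modulus $t\delta$. Deleting an off-diagonal block cannot increase the trace norm [4], so the trace norm has increased by at least $t\delta$. Hence $\varphi$ falls below $f$. Since $f>0$, it stays below $f$ after division by $\sqrt{1+t^2}$. This contradicts minimality.

Thus $\rho_x\succ0$, and its largest eigenvalue is simple because $f>0$. Let $h(\lambda)=\sqrt\lambda$ near that eigenvalue and $h(\lambda)=-\sqrt\lambda$ near the others. Put $S=h(\rho_x)$. Near $\rho_x$ we have $\varphi(\rho)=\operatorname{tr}h(\rho)$, and $h'=1/(2h)$. Therefore
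$$\frac{\partial}{\partial x_i}\varphi(\rho_x)=x_i\,v_i^*S^{-1}v_i.$$
At the minimizer, the gradient is a multiple of $x$. The multiplier is $f$, because $x\mapsto\varphi(\rho_x)$ is homogeneous of degree one. Hence
$$v_i^*S^{-1}v_i=f\qquad\text{for all }i.\tag{6}$$

By (6) and Lemma 4, the matrix $Z=fS$ satisfies $Z\preceq v_iv_i^*$ for all $i$. Every measurement therefore has error
$$\sum_iv_i^*E_iv_i\ge\sum_i\operatorname{tr}(ZE_i)=\operatorname{tr}Z=f^2.$$
On the other hand, the $n$ vectors $u_i=x_iS^{-1}v_i$ satisfy $\sum_iu_iu_i^*=S^{-1}\rho_xS^{-1}=I$. They form an orthonormal basis, and by (6) its error is $\sum_ix_i^2f^2=f^2$.

**If $P>0$, then $f>0$.** Semidefinite duality [1] gives
$$P=\max\{\operatorname{tr}Z:Z\preceq v_iv_i^*\text{ for all }i\};$$
both programs are strictly feasible, at $E_i=I/n$ and $Z=-I$. Take a feasible $Z$ with positive trace. After subtracting a small multiple of $I$, we may assume that it is invertible.

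Since $Z\preceq v_1v_1^*$, it has exactly one positive eigenvalue $z_1$. Write the others as $-z_2,\dots,-z_n$ with $z_2\ge\dots\ge z_n>0$, and put $z=\sum_{j\ge2}z_j$. Positivity of the trace gives $z<z_1$.

Let $x\ge0$ be any unit vector, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\rho_x$. The trace of a product of Hermitian matrices is at most the inner product of their decreasingly ordered spectra [4]. Using Lemma 4, this inequality, and Cauchy–Schwarz in turn, we obtain
$$1\le\operatorname{tr}(Z^{-1}\rho_x)\le\frac{\lambda_1}{z_1}-\sum_{j\ge2}\frac{\lambda_j}{z_j}\le\frac{\lambda_1}{z_1}-\frac1z\Big(\sum_{j\ge2}\sqrt{\lambda_j}\Big)^2.$$
As $z<z_1$, it follows that $\varphi(\rho_x)>0$. The minimum is attained, so $f>0$. This proves Theorem 4.

Corollary 2 follows because the matrices in (1) are, up to positive scalars, exactly the mixtures of the states. ∎

### D.5 Proof of Proposition 3 and Corollary 3

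The substitution $Y_i=\Psi^*E_i\Psi$ is invertible and turns Problem (2) into Problem (4) with $P_i=\{i+1\}$. By Lemma 1, the solution is unique and has $E_i=u_iu_i^*$ for some vectors $u_i$. Since $\sum_iu_iu_i^*=I_n$, these vectors are orthonormal. The statement about (3) was proved in Appendix D.4. This proves Proposition 3.

In Corollary 3, conditions (a) and (b) are equivalent by Theorem 1 over $\mathbb R$. If a real $\Sigma$ has a complex admissible factor $A$, then $[\operatorname{Re}A\,|\,\operatorname{Im}A]$ is a real one. All three conditions are invariant under positive diagonal scaling, so we may assume that $\Sigma=\Psi^*\Psi$ has unit diagonal. By Proposition 1, condition (b) is then equivalent to perfect exclusion. The matrices $D\Sigma D$ and $\Psi D^2\Psi^*$ have the same nonzero eigenvalues, so Corollary 2 gives the equivalence with (c). Finally, condition (b) is preserved under sums and positive scalar multiples, which proves convexity. ∎
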